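# THE μ-GAP OF A PATTERN-LANGUAGE INCLUSION: MORPHIC BELOW ONE POWER OF THE ALPHABET SIZE, UNDECIDABLE AT ANOTHER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Write $\mu(r)=2|r|-\#\mathrm{var}(r)$ for the measure that Luo proposed in connection with inclusion depth, and call $\mu(p)-\mu(q)$ the *gap* of a pair of patterns. We show that the gap governs the inclusion problem for non-erasing pattern languages over an alphabet of $k\ge2$ letters. If $\gamma\ge1$ and $k\ge(6\gamma)^8$, then every inclusion $L(p)\subseteq L(q)$ of gap at most $\gamma$ is realised by a morphism. The patterns may have any length and any number of variables, and they may use every letter. For such pairs, non-inclusion is always witnessed by a shortest word of $L(p)$, and inclusion is decidable in polynomial time for fixed $\gamma$. In the other direction, for every $k\ge2$ inclusion is undecidable on pairs of gap $O(k^{2/3})$. Thus the gap at which the morphic criterion first fails, and the gap at which inclusion becomes undecidable, both lie between $k^{1/8}/6$ and $O(k^{2/3})$. As a consequence, over alphabets that are large in terms of $s$, every strict inclusion chain that comes within $s$ steps of the inclusion depth consists of morphic steps.

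## 1. Introduction

**Patterns, inclusion, and the measure μ.** Let $\Sigma$ be an alphabet of $k\ge2$ terminals. A *pattern* is a non-empty word of terminals and variables. Its language $L(p)$ consists of its images under all substitutions of non-empty terminal words for variables [1]. If $p=\sigma(q)$ for a substitution $\sigma$ of non-empty patterns for variables, then $L(p)\subseteq L(q)$. Following [5], we call such an inclusion *morphic*.

Luo [6] defined the inclusion depth $\mathrm{ID}_\Sigma(p)$ as the largest number of steps in a strict chain of pattern languages from $L(x_1)$ down to $L(p)$. He asked whether it equals $\mu(p)-1$, and conjectured that every strict inclusion $L(p)\subsetneq L(q)$ has positive
$$\mathrm{gap}(p,q)=\mu(p)-\mu(q).$$
The paper [5] proves this for morphic inclusions, and identifies the lack of a structural description of the other inclusions as the obstacle to going further. We ask when those other inclusions can occur at all.

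**The morphic criterion, and what was known about it.** Inclusion is undecidable [4], and stays so over each fixed alphabet with at least two letters [3, 2]. Over two letters this holds even for terminal-free patterns [8]. So no finite alphabet makes every inclusion morphic.

The classical cases in which every inclusion is morphic restrict the patterns severely. They include patterns of equal length [1], and pairs of patterns without repeated variables when $k\ge3$ [7]. There is also the elementary case in which $\Sigma$ has $\#\mathrm{var}(p)$ letters occurring in neither pattern, so that each variable can be given a letter of its own. That argument needs an alphabet that grows with the patterns.

Small gap is a much weaker restriction. Over a fixed alphabet it allows arbitrarily many variables, repeated in any way. Each one-letter substitution then identifies many variables with one another and with terminals.

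**Results.**

- *Small gap forces a morphism* (Theorem 4.8). Let $\gamma\ge1$ be an integer, $k\ge(6\gamma)^8$ and $\mathrm{gap}(p,q)\le\gamma$. Then $L(p)\subseteq L(q)$ holds if and only if all shortest words of $L(p)$ lie in $L(q)$, and if and only if $p=\sigma(q)$ for a non-erasing $\sigma$. For fixed $\gamma$ this can be tested in polynomial time.
- *Undecidability at a sublinear gap* (Theorem 5.3). There is an absolute constant $C$ such that, for every $k\ge2$, inclusion is undecidable on pairs of gap at most $Ck^{2/3}$. For comparison, the pigeonhole principle gives the non-morphic inclusion $L(x_1\cdots x_{2k+3})\subseteq L(x_1yx_2yx_3)$, of gap $2k-3$. For large $k$ this is far from the smallest non-morphic gap.
- *Rigidity of long chains* (Corollary 6.1). If $s\ge0$ is an integer and $k\ge(6(s+1))^8$, then every strict chain from $L(x_1)$ to $L(p)$ with at least $\mathrm{ID}_\Sigma(p)-s$ steps is morphic at every step.

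**What is not claimed.** We do not settle Luo's conjecture, or the computability of inclusion depth, over two letters. Theorem 4.8 needs a large alphabet, and its constants are not optimised. The exponents $1/8$ and $2/3$ do not match. The proofs use no computation and have not been machine-checked.

**Provenance.** Two results are imported. Section 5 uses the undecidability theorem of Bremer and Freydenberger [2], and Section 6 uses the monotonicity of $\mu$ along strict morphic inclusions [5]. Both are stated where they are used. Fixing the value of a variable by a repeated prefix, and letting a pattern select one of several tests, are devices in the tradition of [4, 3, 2]. Lemma 4.1 is a form of the standard greedy embedding of a subsequence. That one-letter substitutions might suffice as witnesses at small gap is suggested by the computation in [5, §4].

## 2. Preliminaries

Write $v(r)=\#\mathrm{var}(r)$. A *symbol* is a terminal or a variable. We write $r[i]$ for the $i$-th symbol of $r$, and $|r|_s$ for the *multiplicity* of $s$, its number of occurrences in $r$. "The first $M$ occurrences" means all occurrences when there are fewer than $M$.

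In Sections 2–4, $p$ and $q$ are patterns with
$$m=|q|,\qquad d=|p|-|q|\ge0 .$$
If $|p|<|q|$, no shortest word of $L(p)$ lies in $L(q)$.

**Colourings.** A *colouring* is a map $c$ from the variables of $p$ to $\Sigma$. Each terminal is its own colour. The words $c(p)$ are exactly the shortest words of $L(p)$. We say that $q$ *covers* $p$ if all of them lie in $L(q)$. Inclusion implies covering.

**Parses.** A *parse* assigns a length $\lambda(y)\ge1$ to each variable $y$ of $q$, subject to
$$\sum_y |q|_y\,(\lambda(y)-1)=d .$$
Replacing each $y$ by a block of $\lambda(y)$ distinct variables, its *atoms*, gives a pattern $q^\lambda$ of length $|p|$. We write $q^\lambda$ above $p$, so that $q^\lambda[i]$ *lies over* $p[i]$.

The block coming from position $b$ of $q$ begins at a position $b+f(b)$. The *offset map* $f:[1,m]\to[0,d]$ is non-decreasing, and the whole block lies in $[b,b+d]$. There are at most $v(q)+d$ atoms. A variable of multiplicity greater than $d$ has $\lambda(y)=1$.

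A parse *confuses* two distinct symbols if some atom lies over both, or if one of them is a terminal that occurs in $q^\lambda$ over the other.

**Lemma 2.1.** *We have $c(p)\in L(q)$ if and only if some parse confuses only symbols of equal colour. We have $p=\sigma(q)$ for some non-erasing $\sigma$ if and only if some parse confuses nothing.*

*Proof.* A substitution whose image of $q$ has length $|p|$ amounts to a parse together with one symbol for each atom. The stated conditions say that these symbols can be read off consistently from $c(p)$, respectively from $p$, and that the terminals agree. ∎

In the first case we say that the parse *accepts* $c$.

## 3. The gap bounds the difference in length

By definition, a small gap could conceal a large difference in length, offset by a large difference in the number of variables. Over large alphabets, covering rules this out.

**Theorem 3.1.** *Suppose that $q$ covers $p$ and that $K=v(p)-v(q)-d\ge1$. Then*
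$$k^K\le\binom{K+d}{K}^2 .$$

*Proof.* For $0\le b\le m$ and $0\le j\le d$ put
$$\Delta_j(b)=v(p[1..b+j])-v(q[1..b])-j .$$
This is non-increasing in $j$.

Given a parse, let the block of $q[b]$ end at position $b+e(b)$, and put $e(0)=0$. The map $e$ is non-decreasing and $e(m)=d$. Let $\varphi(b)=\Delta_{e(b)}(b)$, so that $\varphi(0)=0$ and $\varphi(m)=K$.

The block of $q[b]$ has length $1+e(b)-e(b-1)$. Hence $\varphi(b)-\varphi(b-1)\le1$. Equality requires that every position of the block be the first occurrence of a variable of $p$, and that $q[b]$ not be the first occurrence of a variable of $q$.

For $1\le t\le K$ let $b_t$ be least with $\varphi(b_t)=t$, and put $j_t=e(b_t)$. For $b<b_t$ we have $\Delta_{j_t}(b)\le\varphi(b)<t$. So $b_t$ is the least $b$ with $\Delta_{j_t}(b)\ge t$, and the non-decreasing sequence $(j_t)$ determines $(b_t)$.

When $q[b_t]$ is a variable, let $a_t<b_t$ be its first occurrence. The *signature* of the parse consists of $(j_t)$ and the restriction of $e$ to the positions $a_t$. Each part is a non-decreasing sequence of at most $K$ numbers in $[0,d]$, and the first part determines the domain of the second. So there are at most $\binom{K+d}{K}^2$ signatures.

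Fix a signature and choose a colouring uniformly at random. The $K$ positions $b_t+j_t$ are first occurrences of distinct variables of $p$. For a parse with this signature to accept, the colour at $b_t+j_t$ must equal the terminal $q[b_t]$, or the colour at the earlier position $a_t+e(a_t)$, as the case may be. Revealing colours from left to right shows that these conditions hold with probability $k^{-K}$. Every colouring is accepted by some parse, so the union bound gives the claim. ∎

**Corollary 3.2.** *If $k\ge46$, $q$ covers $p$ and $\mathrm{gap}(p,q)\le\gamma$, then $d\le2\gamma$ and $v(q)+d\le v(p)+\gamma$.*

*Proof.* With $K=v(p)-v(q)-d$, the gap is $d-K$. If $K>d/2$, then $K\ge1$ and $\binom{K+d}{K}\le\binom{3K}{K}\le(27/4)^K$. Theorem 3.1 then gives $k\le(27/4)^2<46$. So $K\le d/2$, whence $d\le2\gamma$. Also $-K\le\gamma-d\le\gamma$. ∎

## 4. Inclusions of small gap are morphic

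We construct one colouring such that any parse accepting it confuses nothing. Each variable will receive a short list of symbols whose colours it must avoid. We then show that every remaining confusion involves one of boundedly many symbols, and these can be protected individually.

**Two lemmas on monotone maps.** The first replaces arbitrarily many requirements by $2(d+1)$ of them.

**Lemma 4.1.** *Let $b_1<\dots<b_r$ be positions of $q$ and let $s_1,\dots,s_r$ be symbols. There is a set $F$ of at most $2(d+1)$ pairs $(i,j)$, each with $0\le j\le d$ and $p[b_i+j]\ne s_i$, with the following property.*

*Suppose $0\le h_1\le\dots\le h_r\le d$ and no $(i,h_i)$ lies in $F$. Then for every symbol $s$ the set $I_s=\{i:s_i=s\}$ has at most $|p|_s$ elements. If it has exactly $|p|_s$, the positions $b_i+h_i$ with $i\in I_s$ are precisely the occurrences of $s$ in $p$.*

*Proof.* Start at $(i,j)=(1,0)$. If $p[b_i+j]=s_i$, set $h_i^-=j$ and increase $i$. Otherwise put $(i,j)$ into $F$ and increase $j$. Stop when $i>r$ or $j>d$. At most $d+1$ pairs are added.

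Any sequence $h$ as in the statement satisfies $h_i\ge j$ throughout this process. So if such an $h$ exists, the process defines a non-decreasing $h^-\le h$ with $p[b_i+h^-_i]=s_i$ for all $i$. The mirror process, started at $(r,d)$, adds at most $d+1$ further pairs and defines $h^+\ge h$ with the same properties.

Both maps $i\mapsto b_i+h_i^\pm$ send $I_s$ increasingly into the occurrences of $s$. Thus $|I_s|\le|p|_s$. In the case of equality the two maps coincide on $I_s$, and so $h=h^-=h^+$ there. ∎

For the second lemma, let $u$ and $u'$ be words of lengths $m$ and $m+d$, whose letters we call *labels*. A *mismatch* of a non-decreasing map $f:[1,m]\to[0,d]$ is a position $b$ with $u[b]\ne u'[b+f(b)]$. It *involves* these two labels.

**Lemma 4.2.** *Let $\mathcal F$ be a set of non-decreasing maps $[1,m]\to[0,d]$, each with at most $E$ mismatches, and put $H=(E+d+1)d$. There is a set $B$ of at most*
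$$2(d+1)(E+1)(2H+d+1)$$
*positions of $u'$ such that, for each $f\in\mathcal F$, the mismatches $b$ with $b+f(b)\notin B$ involve at most $d$ labels altogether.*

*Proof.* Assume $\mathcal F\neq\emptyset$, and let $f^-$ and $f^+$ be its pointwise minimum and maximum. Both are non-decreasing. On an interval where $f^-$ is constant, it agrees with any member of $\mathcal F$ that attains the minimum at the right end. So $f^-$ has at most $(d+1)E$ mismatches. The same holds for $f^+$, using left ends.

Let $B_0$ consist of $0$, $m+1$, the mismatches of $f^\pm$, and the positions $b\ge2$ with $f^\pm(b)\ne f^\pm(b-1)$. Then $|B_0|\le2(d+1)(E+1)$. Let $B$ consist of the positions of $u'$ in the intervals $[a-H,a+H+d]$ with $a\in B_0$.

Let $b$ be a mismatch of $f\in\mathcal F$ with $b+f(b)\notin B$. Then $b$ is at distance more than $H$ from $B_0$. Let $I$ be the maximal interval around $b$ that avoids $B_0$. On $I$ we have $f^-=j$ and $f^+=j+\delta$ for constants $j$ and $\delta$. Moreover $1\le\delta\le d$, since $b$ is a mismatch of $f$ but not of $f^-$. For $i\in I$,
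$$u[i]=u'[i+j]=u'[i+j+\delta].$$
Hence there is a $\delta$-periodic function $\psi$ on $\mathbb Z$ with $u[i]=\psi(i)$ on $I$, and $u'[i+j]=\psi(i)$ on the interval $I\cup(I+\delta)$. A position $i\in I$ is therefore a mismatch of $f$ exactly when $\psi(i)\ne\psi(i+f(i)-j)$, and it then involves only values of $\psi$.

Divide each of $[b-H,b-1]$ and $[b+1,b+H]$ into $E+d+1$ blocks of length $d$. On each side there is a block on which $f$ is constant and has no mismatch. Let $j_1\le j_2$ be the values of $f$ on these two blocks. Since $d\ge\delta$, the function $\psi$ is invariant under translation by $j_1-j$ and by $j_2-j$.

If $j_1=j_2$, then $f(b)=j_1$ and $b$ is not a mismatch. So $j_2-j_1$ is a positive period of $\psi$. The number of values of $\psi$ is thus at most the increase of $f$ on $I$. These increases sum to at most $d$ over the disjoint intervals $I$. ∎

**Standing assumptions.** Until the end of the proof of Theorem 4.7, $q$ covers $p$ and $D\ge2$ is an integer with
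$$d\le D,\qquad v(q)+d\le v(p)+D,\qquad k\ge(3D)^8. \tag{1}$$
In particular, every parse has at most $v(p)+D$ atoms.

Put $M=2D+1$. A variable or atom is *heavy* if its multiplicity is at least $M$, and *light* otherwise. We shall use Lemma 4.2 with $E=3DM^2$. Then $E+d+1\le20D^3$, so the set $B$ has at most $60D^4\cdot41D^4=2460D^8$ elements.

A terminal $a$ is *balanced* if $|p|_a=|q|_a$. This includes the terminals that occur in neither pattern.

**Lemma 4.3.** *At most $3D^2$ terminals are unbalanced.*

*Proof.* Fix a set $\Gamma$ of $(d+1)^2+1$ terminals. Colour the variables of $p$ from $\Gamma$ in order of first occurrence. At the first occurrence $i$ of a variable, consider each position $b\in[i-d,i]$ of $q$:

- if $q[b]$ is a terminal, forbid that colour;
- if $q[b]$ is a variable with first occurrence $a$, forbid the colours of all $p[i']$ with $a\le i'\le a+d$ and $i'<i$.

At most $(d+1)^2$ colours are forbidden, so a colouring $c$ exists.

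Take a parse accepting $c$. By construction, the first occurrence of each variable of $p$ lies under the first occurrence of an atom. So $v(p)$ distinct atoms receive letters in $\Gamma$, and at most $D$ atoms remain. If a terminal $a\notin\Gamma$ is received by none of these, then $|q|_a=|c(p)|_a=|p|_a$. Thus at most $(D+1)^2+1+D\le3D^2$ terminals are unbalanced. ∎

**The lists.** For each variable $x$ of $p$, let $N(x)$ consist of the following symbols, with $x$ itself omitted.

(a) For each of the first $M$ occurrences $i$ of $x$ and each position $b\in[i-d,i]$ of $q$, include $q[b]$ if it is a terminal. If it is a variable, include every $p[b'+j]$, where $b'$ is one of its first $M$ occurrences and $0\le j\le d$.

(b) Let $i$ be the first occurrence of $x$. For each variable $y=q[b]$ with $b\in[i-d,i]$, apply Lemma 4.1 to all occurrences $b_1<b_2<\cdots$ of $y$, with every target symbol equal to $x$. Include $p[b_l+j]$ for each $(l,j)\in F$.

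(c) Apply Lemma 4.1 once to all terminal positions $b_1<b_2<\cdots$ of $q$, with targets $q[b_l]$. For each $(l,j)\in F$ with $p[b_l+j]=x$, include $q[b_l]$.

Thus
$$|N(x)|\le M^2(d+1)^2+2(d+1)^2+2(d+1)\le16D^4 .$$
A parse is *admissible* if it confuses no two terminals, and confuses no variable $x$ with a member of $N(x)$.

**Lemma 4.4.** *In an admissible parse the following hold.*

1. *Each of the first $M$ occurrences of a variable $x$ of $p$ lies under an atom whose first $M$ occurrences all lie over $x$.*
2. *The atom over the first occurrence of $x$ has multiplicity at most $|p|_x$. If equality holds, its occurrences coincide with those of $x$.*
3. *Light variables and balanced terminals are confused with nothing.*

*Proof.* (1) Otherwise $x$ would be confused with a symbol listed in (a).

(2) For a light atom this follows from (1). A heavy atom has multiplicity greater than $d$, so it is an unsplit variable $y$ of $q$, and $y$ was considered in (b). If the offsets of its occurrences met $F$, it would confuse $x$ with a member of $N(x)$. So Lemma 4.1 applies.

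(3) By (1), every occurrence of a light variable $x$ lies under an atom. That atom must be light, so it lies only over $x$. By (c) and admissibility, the offsets of the terminal positions of $q$ avoid the corresponding set $F$. Lemma 4.1 then shows that a balanced terminal occupies the same positions in $q^\lambda$ as in $p$. ∎

In an admissible parse, call the atom over the first occurrence of $x$ the *principal atom* of $x$. Its own first occurrence lies over $x$, so different variables have different principal atoms. The remaining atoms are *extra*, and there are at most $D$ of them. By Lemma 4.4(1):
$$\text{an atom over one of the first $M$ occurrences of $x$ is extra or is the principal atom of $x$.} \tag{2}$$

Call $x$ *exact* if its occurrences coincide with those of its principal atom. An exact variable is confused with nothing. By Lemma 4.4(2), the principal atom of an inexact variable has strictly smaller multiplicity than that variable.

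**The exceptional symbols.** The sets in the next two lemmas do not depend on the parse.

**Lemma 4.5.** *There is a set $S_1$ of at most $2460D^8$ symbols such that, in every admissible parse, every heavy extra atom lies over some member of $S_1$.*

*Proof.* In any pattern, give the $t$-th occurrence of a variable the label $t$ if $t\le M$. Give all other positions the label $0$. Let $u$ and $u'$ be the label words of $q$ and $p$. Position $b$ of $q$ has the same label as position $b+f(b)$ of $q^\lambda$. So distinct mismatches of an offset map give distinct positions at which the labels of $q^\lambda$ and $p$ differ.

Fix an admissible parse. Call a variable of $p$ *shared* if the first occurrence of an extra atom lies over it. At most $D$ variables are shared.

If $x$ is not shared, then by (2) and Lemma 4.4(1) its first $M$ occurrences lie under its principal atom, and the first $M$ occurrences of that atom lie over $x$. These two sets of positions therefore coincide, and the labels agree on them. So labels can differ only at the first $M$ occurrences of a shared variable, of its principal atom, or of an extra atom. There are at most $3DM\le E$ mismatches.

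Apply Lemma 4.2 to the offset maps of all admissible parses, and let $S_1=\{p[i]:i\in B\}$.

Let $y$ be a heavy extra atom. It is an unsplit variable of $q$. Suppose that its $t$-th occurrence, with $t\le M$, lay over the $t$-th occurrence of a variable $x$. By Lemma 4.4(1), its first $t$ occurrences would lie over $x$, hence over the first $t$ occurrences of $x$. Then $y$ would be principal. So the first $M$ occurrences of $y$ are all mismatches. They involve at least $M>d$ labels, so one of them lies over a position in $B$. ∎

Call an admissible parse *clean* if no terminal and no member of $S_1$ is confused with anything.

**Lemma 4.6.** *There is a set $S_2$ of at most $2460D^8$ symbols such that, in every clean parse, every heavy inexact variable belongs to $S_1\cup S_2$.*

*Proof.* Fix a clean parse. We first bound the number of inexact variables. By Lemma 4.5, each heavy extra atom lies over just one symbol, and that symbol is in $S_1$. Let $R$ be the set of variables of $p$ lying under no heavy extra atom. At most $D$ variables are outside $R$. They belong to $S_1$, so their principal atoms lie only over them.

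No terminal lies over a variable. Every occurrence of a variable in $R$ therefore lies under a light extra atom or under the principal atom of a variable in $R$. Writing $y_x$ for the principal atom of $x$, we get
$$\sum_{x\in R}\bigl(|p|_x-|q^\lambda|_{y_x}\bigr)\le D(M-1).$$
Each term is non-negative, and is positive when $x$ is inexact. So at most $DM$ variables are inexact.

Now give the $t$-th occurrence of a variable of multiplicity $\nu$ the label $(t,\nu)$ if $t\le M$. Give all other positions the label $0$. The labels of $q^\lambda$ and $p$ can differ only at the first $M$ occurrences of an inexact variable, of its principal atom, or of an extra atom. So there are at most $(2DM+D)M\le E$ mismatches. Apply Lemma 4.2, with these labels, to the offset maps of all clean parses. Let $S_2=\{p[i]:i\in B\}$.

Let $x\notin S_1$ be heavy and inexact. By (2), each of its first $M$ occurrences lies under its principal atom or under an extra atom, and such an extra atom is light. In either case the atom has smaller multiplicity than $x$, so the labels differ at all $M$ positions.

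Only $d$ positions of $p$ are not of the form $b+f(b)$. We thus obtain mismatches involving at least $M-d>d$ labels. One of these occurrences of $x$ lies in $B$, and so $x\in S_2$. ∎

**Theorem 4.7.** *If $q$ covers $p$ and (1) holds for an integer $D\ge2$, then $p=\sigma(q)$ for a non-erasing substitution $\sigma$.*

*Proof.* We colour the variables with balanced terminals only. By Lemma 4.3 their number is at least
$$6561D^8-3D^2\ge4920D^8+48D^4+1 .$$

First give the variables in $S_1\cup S_2$ pairwise distinct colours, each avoiding the terminals in its own list. These colours are not used again, and at least $48D^4+1$ colours remain.

On the other variables, join $x$ and $x'$ if one is in the list of the other. Every subgraph of this graph has average degree at most $32D^4$. So the variables can be ordered with at most $32D^4$ earlier neighbours each. Colour them greedily in this order, also avoiding the at most $16D^4$ terminals in each list. The resulting colouring $c$ separates every variable from every member of its list.

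Take a parse accepting $c$. It confuses only symbols of equal colour, so it is admissible. By Lemma 4.4(3), it confuses no balanced terminal. An unbalanced terminal shares its colour with no other symbol. A variable in $S_1\cup S_2$ shares its colour only with a balanced terminal. Hence no terminal and no member of $S_1\cup S_2$ is confused, and the parse is clean.

By Lemma 4.6, every other variable is light or exact, so it is not confused either. The parse confuses nothing, and Lemma 2.1 finishes the proof. ∎

**Theorem 4.8.** *Let $\gamma\ge1$ be an integer and let $k\ge(6\gamma)^8$. For patterns with $\mathrm{gap}(p,q)\le\gamma$ the following are equivalent:*

1. *$L(p)\subseteq L(q)$;*
2. *every shortest word of $L(p)$ lies in $L(q)$;*
3. *$p=\sigma(q)$ for a non-erasing substitution $\sigma$.*

*For fixed $\gamma$, these conditions are decidable in polynomial time.*

*Proof.* Clearly (3) implies (1), and (1) implies (2). If (2) holds, then $d\ge0$, and Corollary 3.2 gives the hypotheses of Theorem 4.7 with $D=2\gamma$. This yields (3).

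To decide the conditions, reject unless $0\le d\le2\gamma$, as Corollary 3.2 permits. Otherwise examine the at most $(m+1)^{2\gamma}$ parses and apply Lemma 2.1. ∎

## 5. Undecidability at a sublinear gap

We use the following theorem of Bremer and Freydenberger [2].

> There is a constant $r_0$ such that it is undecidable, given patterns $\alpha,\beta$ over $\{0,1\}$ with $v(\alpha)\le r_0$, whether $L_{\{0,1\}}(\alpha)\subseteq L_{\{0,1\}}(\beta)$.

Let $\Sigma=\{0,1,\dots,k-1\}$, and let $\alpha,\beta$ be such an instance. We may assume that they share no variable. By prefixing the same number of zeros to both, we may also assume that both have length at least $3$ and that $|\alpha|=2\ell$ is even.

The patterns $p$ and $q$ will each contain both $\alpha$ and $\beta$, so the size of the instance cancels from the gap. For most substitutions, each of these is matched with its own copy. When a collection of tests fails, the copy of $\beta$ in $q$ can be forced onto the copy of $\alpha$ in $p$.

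**Frames and brackets.** All variables introduced below are new. Each $*$ denotes a variable that occurs only once. Fix a variable $z$. For a non-empty pattern $u$ without $z$, define the *frame* and the *bracket* with *content* $u$:
$$\langle u\rangle=0\;zztz\;u\;zztz,\qquad [u]=*\;zztz\;u\;zztz .$$
Here $t$ is a different variable in each frame and in each bracket, also when a frame is written as part of a power. The two factors $zztz$ are the *tags*.

**Windows and tests.** Put $n=\lceil k^{1/3}\rceil\ge2$ and $r=\lfloor(k-2)/n\rfloor$. Write $k-2=r_1+\dots+r_n$ with each $r_g\in\{r,r+1\}$. For $1\le g\le n$, let the *window* $W_g$ be a possibly empty string of $2r_g$ variables, each occurring only there. Take two more variables $x,x'$, and let $W_0$ be $01xx'$ followed by each variable of $\alpha$ once.

A word *has a repeat* if it has two equal letters at distance at least $2$. We consider the following tests on a substitution $\tau$.

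- Test $(g,h)$, for $0\le g<h\le n$, succeeds if $\tau(W_g)$ and $\tau(W_h)$ have a letter in common.
- Test $(g,g)$, for $1\le g\le n$, succeeds if $\tau(W_g)$ has a repeat.
- Test $\circ$ succeeds if $\tau(x11)$ or $\tau(001x')$ has a repeat.

Number the tests $1,\dots,T$, where $T=O(n^2)$. Test $e$ has its own variables $c_e,y_e$ and one or two brackets, called its *probes*. A test $(g,h)$ with $g<h$ has two probes $[c_e*y_e*]$, one for $W_g$ and one for $W_h$. Each other test has a single probe $[c_e*y_e*y_e*]$. For $(g,g)$ this counts as a probe for $W_g$.

We distribute the probes for $W_1,\dots,W_n$ among strings $G_0,\dots,G_{n-2}$. For each test $e=(g,h)$, choose a set $A_e\subseteq\{1,\dots,n\}\setminus\{g,h\}$ of size $n-2$. If $e$ has a probe for $W_a$ with $a\ge1$, put it in $G_i$, where
$$i=|\{a'\in A_e:a'<a\}|\in\{a-2,a-1\}.$$
Within each $G_i$, order the probes by the index of their window. Each of these windows has $n+1$ probes, so each $G_i$ contains at most $2(n+1)$ probes.

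**The patterns.** Let $\Lambda=\langle0^6\rangle^{2(n+1)}$. Let the *spacers* $U_1,\dots,U_{n-2}$ each consist of $2r$ symbols $*$. Let $\omega$ be obtained from $\alpha$ by replacing every symbol other than $0$ by $x'$. Define
$$p=zzz\,P_1\langle0\rangle P_2\langle0\rangle P_3\langle0\rangle P_4,\qquad q=zzz\,Q_1[0]\,Q_2[0]\,Q_3[0]\,Q_4,$$
where
$$\begin{aligned}
P_1&=\Lambda\,\langle10W_00\rangle\,\Lambda,\\
P_2&=\Lambda\,\langle10W_10\rangle\,\Lambda\cdots\Lambda\,\langle10W_n0\rangle\,\Lambda,\\
P_3&=\langle10\,x11\,0\rangle\,\langle10\,001x'\,0\rangle\,\Lambda,\\
P_4&=\bigl(\langle11\rangle\langle00\rangle\bigr)^{T-1}\langle11\rangle\,\langle x0\rangle\,\langle\beta\rangle\,\langle00\rangle\,\langle\alpha\rangle\,\langle\omega\rangle\,\langle x^{\ell}\rangle\,x^{\ell+2},
\end{aligned}$$
and
$$\begin{aligned}
Q_1&=\text{the $n$ probes for $W_0$},\\
Q_2&=G_0U_1G_1\cdots U_{n-2}G_{n-2},\\
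Q_3&=\text{the probe of test }\circ,\\
Q_4&=[c_1c_1]\cdots[c_Tc_T]\,[\beta]\,[\alpha]\,[\omega]*x^{\ell}*x^{\ell}* .
\end{aligned}$$
We call the brackets $[c_ec_e]$ *selectors*.

Both patterns contain $\beta$, $\alpha$, $\omega$ and two copies of $x^\ell$. Apart from these, $p$ has $2(k-2)$ window variables and $O(n^2)$ further symbols, while $q$ has $2r(n-2)$ spacer variables and $O(n^2)$ further symbols. So their lengths, their numbers of variables and their measures each differ by
$$O(r+n^2)=O(k^{2/3}), \tag{3}$$
with an absolute implied constant.

**Lemma 5.1.** *If $L_{\{0,1\}}(\alpha)\subseteq L_{\{0,1\}}(\beta)$, then $L(p)\subseteq L(q)$.*

*Proof.* Let $\tau$ be a substitution for $p$. To generate $\tau(p)$ from $q$, map $z$ to $\tau(z)$ and match the brackets, in order, with frames. Each bracket takes the value of $t$ from its frame, and its content must generate the content of that frame. Its leading $*$ absorbs the leading $0$ of the frame and any skipped text not given to a spacer.

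If some test succeeds, choose one such test $e$ and call it *active*. Put $c_e=1$, and let $y_e$ be the letter witnessing success. Its probes then match the frames of the words that made it succeed. For every other test $e'$ put $c_{e'}=y_{e'}=0$. Its probes match any frame $\langle0^6\rangle$.

Match the three brackets $[0]$ with the three frames $\langle0\rangle$. The copies of $\Lambda$ leave enough room to match $Q_1$ inside $P_1$, and $Q_3$ inside $P_3$.

For $Q_2$, if the active test $e$ has a probe there, assign the spacers in order to the windows indexed by $A_e$. Otherwise assign them in order to any $n-2$ windows. By the definition of the $G_i$, the spacers and the active probes are now assigned to distinct windows in increasing order. They cut the remaining probes into runs, each contained in one $G_i$. Each run fits into a copy of $\Lambda$ at the required place. Each spacer has at least $2r$ letters available in its window.

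It remains to match $Q_4$.

*Case 1: test $e$ is active.* Match its selector with the $e$-th frame $\langle11\rangle$, and the other selectors with the first $T-1$ frames $\langle00\rangle$. Match $[\beta]$, $[\alpha]$ and $[\omega]$ with their own copies. With $x\mapsto\tau(x)$, the tail $*x^\ell*x^\ell*$ generates the image of $\langle x^\ell\rangle x^{\ell+2}$.

Suppose from now on that no test succeeds. A word without a repeat contains each letter at most twice. So for $g\ge1$ the word $\tau(W_g)$ contains at least $r_g$ different letters. Different windows have no letter in common, which leaves at most two letters for $\tau(W_0)$. Thus $\tau(x)$, $\tau(x')$ and $\tau(\alpha)$ are words over $\{0,1\}$. The failure of test $\circ$ now gives $\tau(x')=1$ and $\tau(x)\in\{0,00\}$.

*Case 2: no test succeeds and $\tau(x)=0$.* The frame $\langle x0\rangle$ supplies a $T$-th content $00$ for the selectors. Finish as in Case 1.

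*Case 3: no test succeeds and $\tau(x)=00$.* Match the selectors with the $T$ frames $\langle00\rangle$. Then proceed as follows.

- Match $[\beta]$ with $\langle\alpha\rangle$. This is possible by hypothesis, since $\tau(\alpha)$ is binary.
- Match $[\alpha]$ with $\langle\omega\rangle$, by sending every variable of $\alpha$ to $1$.
- Match $[\omega]$ with $\langle x^\ell\rangle$, whose content is $0^{2\ell}$, by sending $x'$ to $0$.

The remaining text is $0^{2\ell+4}$, which the tail generates with $x\mapsto0$. These four choices concern disjoint sets of variables of $q$, so they are compatible. ∎

**Lemma 5.2.** *If $L_{\{0,1\}}(\alpha)\not\subseteq L_{\{0,1\}}(\beta)$, then $L(p)\not\subseteq L(q)$.*

*Proof.* Choose binary values for the variables of $\alpha$ with $\tau(\alpha)\notin L_{\{0,1\}}(\beta)$. Being binary, this word is not in $L_\Sigma(\beta)$ either. Extend $\tau$ as follows.

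- Send the variables of $\beta$ to $0$, and put $\tau(x)=00$ and $\tau(x')=1$.
- Send the window variables to single letters, so that $\tau(W_1\cdots W_n)=22\,33\cdots(k-1)(k-1)$.
- Send the variable $t$ of the $i$-th frame to $1^i$.
- Put $\tau(z)=Z=10^L1$, where $L$ exceeds the total length contributed to $\tau(p)$ by symbols other than $z$.

In $w=\tau(p)$, the word $Z$ occurs only as an image of $z$. So $ZZZ$ occurs only as a prefix, and after this prefix $ZZ$ occurs only at the beginning of a tag. Suppose that $w=\rho(q)$.

*First, $\rho(z)=Z$.* Put $Y=\rho(z)$, so that $YYY$ is a prefix of $w$. If $|Y|\le L+1$, then $w[|Y|+1]=1$ forces $|Y|=L+1$. This would give $w[L+3]=w[2]$, which is false. So $Y$ begins with $Z$, and $Z$ occurs at position $|Y|+1$. Hence $Y=Z$ or $|Y|\ge2|Z|$. In the second case $YY$ begins with $ZZZ$, which then also occurs at position $|Y|+1$. This is impossible.

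*Second, brackets match frames.* For a bracket, the word $\Theta=ZZ\rho(t)Z$ occurs twice without overlap, after the prefix $ZZZ$. Each occurrence begins at a tag of $p$ and ends with a later $Z$. So it contains that entire tag $ZZ1^iZ$, and $\Theta$ determines $i$. The two occurrences therefore begin at the two tags of one frame.

The first occurrence ends before the second begins, and the content of the frame contains no $Z$. So $\Theta$ is exactly the tag, and the contents of the bracket and the frame have the same image. This matches brackets with frames injectively and in order.

Only the three frames $\langle0\rangle$ have content of length one in $w$. They must be matched with the three brackets $[0]$. Hence the brackets of $Q_i$ are matched with frames of $P_i$, for each $i$.

*Third, no $\rho(c_e)$ equals $1$.* Otherwise each probe of $e$ would be matched with a content beginning with $1$. In $P_1$, $P_2$ and $P_3$ such a content has the form $10V0$, where $V$ is the image of a window or, in $P_3$, the word $0011$. The occurrences of $\rho(y_e)$ would lie inside $V$. If $e$ has two probes, two different windows would then share a letter. If $e$ has one probe, then some $\tau(W_g)$ with $g\ge1$, or the word $0011$, would have a repeat. None of these happens.

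So no selector is matched with $\langle11\rangle$. None is matched with $\langle x0\rangle$, whose content has odd length. Only $T-1$ other frames of $P_4$ precede $\langle\beta\rangle$, so the last selector is matched with $\langle\beta\rangle$ or a later frame.

The bracket $[\beta]$ comes after that selector, and must leave two frames for $[\alpha]$ and $[\omega]$. It is therefore matched with the last $\langle00\rangle$ or with $\langle\alpha\rangle$. The first is impossible because $|\beta|\ge3$, and the second because $\tau(\alpha)\notin L(\beta)$. Hence $w\notin L(q)$. ∎

**Theorem 5.3.** *There is an absolute constant $C$ such that, over every alphabet of size $k\ge2$, it is undecidable whether $L(p)\subseteq L(q)$ for patterns whose lengths, numbers of variables and measures each differ by at most $Ck^{2/3}$.*

*Proof.* The patterns $p,q$ are computable from $\alpha,\beta$. Apply Lemmas 5.1 and 5.2, the estimate (3), and the quoted theorem of [2]. ∎

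**Corollary 5.4.** *Over $k\ge2$ letters, let $\gamma_{\mathrm{mor}}(k)$ be the least integer $\gamma\ge1$ such that some inclusion of gap at most $\gamma$ is not morphic. Let $\gamma_{\mathrm{und}}(k)$ be the least integer $\gamma\ge1$ such that inclusion is undecidable on pairs of gap at most $\gamma$. Then*
$$\tfrac16k^{1/8}<\gamma_{\mathrm{mor}}(k)\le\gamma_{\mathrm{und}}(k)=O(k^{2/3}).$$

*Proof.* The outer bounds are Theorems 4.8 and 5.3. The middle inequality holds because the existence of a morphism is decidable. ∎

## 6. Inclusion depth over large alphabets

**Corollary 6.1.** *Let $s\ge0$ be an integer and let $k\ge(6(s+1))^8$. Then $\mathrm{ID}_\Sigma(p)=\mu(p)-1$ for every pattern $p$. Moreover, in any chain*
$$L(p_0)\supsetneq L(p_1)\supsetneq\dots\supsetneq L(p_h),\qquad p_0=x_1,\quad p_h=p,$$
*with $h\ge\mathrm{ID}_\Sigma(p)-s$, each $p_i$ is the image of $p_{i-1}$ under a non-erasing substitution.*

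*Proof.* By [5, Theorem 3.4], a strict morphic inclusion has gap at least $1$, over any alphabet. An inclusion of gap at most $0$ is morphic by Theorem 4.8, so it is not strict. The gaps along a chain sum to $\mu(p)-1$, which gives $\mathrm{ID}_\Sigma(p)\le\mu(p)-1$.

For the reverse inequality, work upwards from $p$. While some position holds a terminal or a repeated variable, replace it by a new variable. This keeps the length and multiplies the number of shortest words by $k$. Once all symbols are distinct variables, delete them one at a time until one is left. Every step strictly enlarges the language and lowers $\mu$ by exactly $1$.

Finally, suppose a chain has at least $\mu(p)-1-s$ steps. Its gaps are positive and sum to $\mu(p)-1$, so each is at most $s+1$. Theorem 4.8 applies to every step. ∎

## 7. What remains open

**The exponent.** Corollary 5.4 confines both thresholds between the exponents $1/8$ and $2/3$. The proof of Theorem 4.7 gives every exceptional variable its own colour, which is probably wasteful.

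**Whether the thresholds agree.** We do not know whether $\gamma_{\mathrm{und}}(k)=O(\gamma_{\mathrm{mor}}(k))$. If so, inclusion would become undecidable almost as soon as the morphic criterion fails.

**Small alphabets.** Over two letters, Theorem 5.3 gives undecidability at some constant gap, so the inclusions of that gap admit no decidable description. Our methods do not say whether binary inclusion is decidable at gap $1$.
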